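# Convex Functionals With Good Asymptotic Behavior On Every Closed Convex Subset\*

Claude

*Autonomous unpublished manuscript*

\*Mathematics Subject Classifications: 90C25, 90C48, 52A07, 49J52.

**Abstract**

We characterize the continuous convex functionals on a reflexive Banach space that are asymptotically well behaved on every closed convex subset. A nonconstant convex polynomial on $\mathbb R^N$ has this property if and only if its space of constancy directions has dimension at most one. We also determine the closed convex sets on which every well behaved functional remains well behaved. In the plane, all of them qualify. In dimension at least three, they are the whole space, the sets within bounded distance of a line, and the paraboloid-like sets with uniformly round sections. Applications to linear regularity and to an interior penalty method are given.

## 1 Introduction

A convex functional is asymptotically well behaved when all its stationary sequences, bounded or not, are minimizing. This class was introduced in [4] and characterized in [2, 4] by error bounds for the sublevel sets above the infimum. El Maghri and Radi [8] carried the notion over to a given convex subset and used it to prove the convergence of an interior penalty method.

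For given data, the corresponding error bounds are well understood. They hold under the Slater condition together with boundedness [16], a recession condition [7] or an asymptotic qualification [3], and they are characterized in [9, 10]. Linear regularity of a given family of sets is characterized by normal cones in [6, 13]. A recent calculus at infinity for a function restricted to a set is found in [5]. Convex polynomials are well behaved on the whole space [11], and their error bounds over polyhedra are studied in [12, 14].

In this paper the subset is allowed to vary. Which functionals behave well on *every* closed convex subset? Which subsets preserve the good behavior of *every* functional? To our knowledge these questions have not been considered.

For a continuous functional there is a single obstruction: an escaping sequence on a level set above the infimum that is stationary in the planes through its own limit direction (Theorem 2). For convex polynomials this becomes a condition of linear algebra, and gives error bounds, at levels above the infimum, over arbitrary closed convex sets (Theorem 3). The second question has a purely geometric answer (Corollary 1 and Theorem 4), which cannot be read from the recession cone. Among sets with nonempty interior, the same list gives those that are globally linearly regular with every closed convex set meeting their interior. Finally, we identify the continuous objectives for which the penalty method of [8] converges under all continuous Slater constraints (Theorem 5).

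## 2 Definitions and Preliminaries

Throughout, $X$ is a real reflexive Banach space with closed unit ball $B$, and $\Gamma_0(X)$ is the set of proper l.s.c. convex functions on $X$. For $f\in\Gamma_0(X)$ and a nonempty closed convex set $S$, we write

- $f_{|S}=f+\delta_S$, where $\delta_S$ is the indicator function of $S$,
- $S_\lambda(f)=\{x\in S: f(x)\le\lambda\}$,
- $d_S=d(\cdot,S)$, $N_S(x)$ for the normal cone and $S^\infty$ for the recession cone.

The class $\mathcal F$ consists of the $f\in\Gamma_0(X)$ for which $d(0,\partial f(x^n))\to0$ implies $f(x^n)\to\inf_X f$. As in [8], $f\in\mathcal F_S$ means that $f_{|S}\in\mathcal F$.

THEOREM 1 ([2, 4], see [8, Theorem 1]). For $f\in\Gamma_0(X)$ and $\lambda>\inf_Xf$, put
$$r_\lambda(f)=\inf_{f(x)=\lambda}d(0,\partial f(x)),\qquad l_\lambda(f)=\inf_{f(x)>\lambda}\frac{f(x)-\lambda}{d(x,X_\lambda(f))}.$$
Then $f\in\mathcal F$ iff all the $r_\lambda(f)$ are positive, iff all the $l_\lambda(f)$ are positive.

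DEFINITION 1. $\mathcal H$ is the class of those $f\in\Gamma_0(X)$ that belong to $\mathcal F_S$ for every closed convex set $S$ meeting $\operatorname{dom}f$.

REMARK 1. We use the following standard facts (see [17, 19]).

1. If $x^n\in S$, $\|x^n\|\to\infty$ and $x^n/\|x^n\|\rightharpoonup u$ weakly, then $u\in S^\infty$. If $u$ is a recession direction of a nonempty sublevel set of $f$, then $f(x+tu)\le f(x)$ for all $x$ and $t\ge0$.
2. One always has $\partial f+N_S\subset\partial f_{|S}$, with equality under the Moreau-Rockafellar condition
$$(Q)\qquad S\cap\operatorname{int}\operatorname{dom}f\ne\emptyset\quad\text{or}\quad\operatorname{int}S\cap\operatorname{dom}f\neq\emptyset .$$
3. A subgradient of $d_S$ at $x\notin S$ is a unit normal to $S$ at any point of $S$ nearest to $x$. Hence $d_S\in\mathcal F$. Conversely, if $\nu\in N_S(p)$ and $\|\nu\|=\|b\|=\langle\nu,b\rangle=1$, then $d_S(p+b)=1$ and $\nu\in\partial d_S(p+b)$.

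DEFINITION 2. A sequence $(x^n)\subset X$ *escapes in the direction* $u$ if
$$x^n/\|x^n\|\rightharpoonup u\qquad\text{and}\qquad\rho_n:=d(x^n,\mathbb Ru)\to\infty .$$
In infinite dimension $u$ may be $0$. A sequence $(x^n,g^n)\subset X\times X^*$ is *grazing* if, in addition, $\|g^n\|=o(\rho_n)$ and
$$\sup\{\langle g^n,z\rangle: z\in P_n\cap B\}\to0,\qquad\text{where }P_n=\operatorname{span}\{u,x^n\}.\tag{1}$$

REMARK 2.

1. If $\|x^n\|\to\infty$ and $x^n/\|x^n\|\rightharpoonup u$, then for large $n$ there are vectors
$$w^n=x^n-t_nu\quad\text{with}\quad t_n\ge0,\quad\|w^n\|\le2\rho_n.\tag{2}$$
Take $t_n=0$ if $u=0$. Otherwise take $t_n=\langle u^*,x^n\rangle$, where $\langle u^*,u\rangle=\|u^*\|\|u\|=1$.
2. For an escaping sequence and any choice (2), condition (1) is equivalent to
$$\langle g^n,u\rangle\to0\qquad\text{and}\qquad\langle g^n,w^n\rangle=o(\rho_n).\tag{3}$$
Indeed, $\|\alpha w^n+\beta u\|\le1$ implies $|\alpha|\rho_n\le1$ and $\|\beta u\|\le3$.
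3. By (3) and $\|g^n\|=o(\rho_n)$, a sequence remains grazing when a bounded sequence is added to $(x^n)$. In particular the origin plays no role. It also remains grazing when the $g^n$ are multiplied by bounded scalars.
4. Call a set *thin* if it is contained in $\mathbb Re+MB$ for some unit vector $e$ and some $M\geq 0$. A thin set contains no escaping sequence, since the direction would be $\pm e$ and $(\rho_n)$ would be bounded.

## 3 Characterization of the Class $\mathcal H$

We first show that bad behavior on a subset produces grazing sequences.

LEMMA 1. Let $f\in\Gamma_0(X)$, let $S$ be a closed convex set meeting $\operatorname{dom}f$, and suppose $f\notin\mathcal F_S$. Then there are $\lambda>\inf_Sf$ and an escaping sequence $(x^n)\subset S$ with $f(x^n)=\lambda$. Under $(Q)$, there are moreover $g^n\in\partial f(x^n)$ and $\nu^n\in N_S(x^n)$ such that $g^n+\nu^n\to0$ and both $(x^n,g^n)$ and $(x^n,\nu^n)$ are grazing.

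PROOF. Theorem 1 gives $\lambda>\inf_Sf$, points $x^n\in S$ with $f(x^n)=\lambda$, and $c^n\in\partial f_{|S}(x^n)$ with $c^n\to0$. Choose $a\in S$ with $f(a)<\lambda$. Under $(Q)$, by moving $a$ slightly towards the point provided by $(Q)$, we may assume that $a$ is interior to $S$ or to $\operatorname{dom}f$. Translate so that $a=0$, and put $\varepsilon=\lambda-f(0)>0$.

Since $\varepsilon\le\langle c^n,x^n\rangle$, we have $\|x^n\|\to\infty$. Along a subsequence, $x^n/\|x^n\|\rightharpoonup u\in S_\lambda(f)^\infty$. Take $w^n$ as in (2). Then $t_nu\in S$ and $f(t_nu)\le f(0)$, so
$$\varepsilon\le\langle c^n,w^n\rangle\le2\|c^n\|\rho_n .$$
Thus $(x^n)$ escapes.

Under $(Q)$, write $c^n=g^n+\nu^n$ with $g^n\in\partial f(x^n)$ and $\nu^n\in N_S(x^n)$. Both terms are normal at $x^n$ to $S_\lambda(f)$, which contains $x^n+u$ and $t_nu$. So both are nonpositive at $u$ and nonnegative at $w^n$. As their sum tends to $0$, each satisfies (3).

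If $\delta B\subset S$ with $\delta>0$, then $t_nu+\delta B\subset S$, whence $\delta\|\nu^n\|\le\langle\nu^n,w^n\rangle=o(\rho_n)$. If instead $0\in\operatorname{int}\operatorname{dom}f$, then $f$ is continuous at $0$, so $\delta B\subset X_\lambda(f)$ for some $\delta>0$, and the same argument applies to $g^n$. Since $c^n\to0$, both norms are $o(\rho_n)$ in either case. ∎

The converse rests on the next lemma. It says that along a subsequence, and up to errors tending to zero, the functionals $-g^n$ are normals to one convex set.

LEMMA 2. Let $(x^n,g^n)$ be grazing. After passing to a subsequence, there are $\nu^n\in X^*$, with $\beta_n:=\langle\nu^n,x^n\rangle>0$, such that
$$g^n+\nu^n\to0,\qquad\frac{\beta_n}{1+\|\nu^n\|}\to\infty,\qquad\langle\nu^n,x^k\rangle\le\frac{\beta_n}2\quad(k\ne n).\tag{4}$$

PROOF. We may assume $\rho_n>0$ for all $n$. By (1) and the Hahn-Banach theorem, there are $h^n\in X^*$ vanishing on $P_n$ with $g^n+h^n\to0$. Put $\varepsilon_n=((1+\|g^n\|)/\rho_n)^{1/2}$, which tends to $0$. We first construct $\nu^n$ such that
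$$\nu^n-h^n\to0,\qquad\beta_n\ge\tfrac12\varepsilon_n\rho_n,\qquad\text{for each }n,\ \langle\nu^n,x^k\rangle\le0\text{ for all large }k.\tag{5}$$

Suppose $u\ne0$. Choose $u^*$ with $\langle u^*,u\rangle=1$, and unit functionals $\phi^n$ with $\langle\phi^n,u\rangle=0$ and $\langle\phi^n,x^n\rangle=\rho_n$. Take $0<\eta_n\le\varepsilon_n$ so small that $\eta_n|\langle u^*,x^n\rangle|\le\varepsilon_n\rho_n/2$, and set
$$\nu^n=h^n+\varepsilon_n\phi^n-\eta_nu^*.$$
Since $\langle\nu^n,x^k\rangle/\|x^k\|\to-\eta_n$ as $k\to\infty$, we obtain (5).

Suppose $u=0$. Then $v^k=x^k/\|x^k\|$ is normalized and weakly null, so it has a basic subsequence by the Bessaga-Pełczyński selection principle [1, Chapter 1]. Extracting further, we may assume that $(v^k)$ is basic and that $|\langle h^n,v^k\rangle|\le2^{-k}$ for $k>n$. The coefficient functionals extend to a bounded sequence $(\phi^k)\subset X^*$ biorthogonal to $(v^k)$. Set
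$$\nu^n=h^n+\varepsilon_n\phi^n-\sum_{k>n}\langle h^n,v^k\rangle\phi^k .$$
Then $\nu^n-h^n\to0$, $\beta_n=\varepsilon_n\rho_n$, and $\langle\nu^n,x^k\rangle=0$ for $k>n$. So (5) holds again.

The two limits in (4) follow from (5), because $\varepsilon_n\rho_n/(1+\|g^n\|)=1/\varepsilon_n$. In particular, for each fixed $k$ we have $\langle\nu^n,x^k\rangle\le\|\nu^n\|\|x^k\|\le\beta_n/2$ for all large $n$. Together with the last part of (5), this allows us to choose indices one after another so that the last part of (4) holds. ∎

THEOREM 2. For $f\in\Gamma_0(X)$, the following are equivalent.

1. $f\in\mathcal F_S$ for every closed convex set $S$ satisfying $(Q)$.
2. For no $\lambda>\inf_Xf$ is there a grazing sequence $(x^n,g^n)$ with $f(x^n)=\lambda$ and $g^n\in\partial f(x^n)$.

If they fail, a set $S$ violating 1 can be chosen to contain any given ball. For continuous $f:X\to\mathbb R$, they are equivalent to $f\in\mathcal H$.

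PROOF. Lemma 1 shows that 2 implies 1. Suppose that 2 fails, and apply Lemma 2. Fix $a$ with $f(a)<\lambda$ and any $M>\|a\|$. After dropping finitely many terms, $\beta_n\ge M\|\nu^n\|$ for all $n$. The closed convex set
$$S=\{x\in X:\langle\nu^n,x\rangle\le\beta_n\ \ \forall n\}$$
contains $MB$, so $(Q)$ holds. By (4), $x^n\in S$ and $\nu^n\in N_S(x^n)$. Hence $g^n+\nu^n\in\partial f_{|S}(x^n)$, and $(x^n)$ is stationary for $f_{|S}$. It is not minimizing, as $f(x^n)=\lambda>f(a)$. Finally, when $f$ is finite, every nonempty $S$ satisfies $(Q)$. ∎

REMARK 3. In finite dimension, this also settles the extended-valued case: $f\in\mathcal H$ iff assertion 2 holds for $f$ viewed as a function on $\operatorname{aff}F$, for each nonempty face $F$ of $\operatorname{dom}f$. Indeed, a nonempty $S\cap\operatorname{dom}f$ lies in a face $F$ whose relative interior it meets [17, Section 18], so $(Q)$ holds in $\operatorname{aff}F$. Moreover $l_\lambda(f_{|S})$ does not depend on the ambient space.

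COROLLARY 1. If $\dim X\le2$, then $\mathcal H=\mathcal F$.

PROOF. Clearly $\mathcal H\subset\mathcal F$. Let $S$ meet $\operatorname{dom}f$ with $f\notin\mathcal F_S$. By Lemma 1, $S\cap\operatorname{dom}f$ is not thin. So $\dim X=2$, this set has an interior point, and $(Q)$ holds. For the grazing sequence of Lemma 1 we have $u\neq0$ and eventually $P_n=X$. Thus $g^n\to0$ and $f\notin\mathcal F$. ∎

For polynomials the criterion becomes explicit.

THEOREM 3. Let $p$ be a nonconstant convex polynomial on $\mathbb R^N$ and
$$E=\{v\in\mathbb R^N:\langle\nabla p(x),v\rangle=0\ \ \forall x\}.$$
Then $p\in\mathcal H$ iff $\dim E\le1$. In that case, for every nonempty closed convex $S$ and every $\lambda>\inf_Sp$, there is $\gamma$ such that
$$d(x,S_\lambda(p))\le\gamma\max\{p(x)-\lambda,0\}\qquad\forall x\in S.$$

PROOF. We use the Euclidean norm. Suppose that $u,v\in E$ are orthonormal, and take $b$ with $p(b)>\inf p$. At $x^n=b+n^2u+nv$ we have $p(x^n)=p(b)$ and $\nabla p(x^n)=\nabla p(b)$. This gradient vanishes on $\operatorname{span}\{u,v\}$, so $(x^n,\nabla p(b))$ is grazing by Remark 2(3). Hence $p\notin\mathcal H$.

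Now let $\dim E\le1$. If $v$ is a recession direction of a nonempty sublevel set, then $t\mapsto p(x+tv)$ is a nonincreasing convex polynomial, hence affine. Its slope is the value $p^\infty(v)$ of the recession function. This gives the known identity
$$\langle\nabla p(x),v\rangle=p^\infty(v)\qquad\forall x.\tag{6}$$
Suppose that $(x^n,\nabla p(x^n))$ is grazing, with direction $u$ and $p(x^n)=\lambda$. By (3) and (6), $u\in E$, so $E=\mathbb Ru$. Let $w^n$ be the orthogonal projection of $x^n$ on $u^\perp$. Then $\|w^n\|=\rho_n$, $p(w^n)=\lambda$ and $\nabla p(w^n)=\nabla p(x^n)$. Along a subsequence, $w^n/\rho_n$ tends to a unit vector $v\perp u$, which satisfies (6).

The convex polynomials $q_n(s)=p(sw^n)$ have bounded degree, and $q_n'(1)=o(\rho_n)$ by (3). Convexity gives
$$\lambda-|q_n'(1)|\le q_n(s)\le\max\{p(0),\lambda\}\qquad(0\le s\le1).$$
So $q_n/\rho_n\to0$ uniformly on $[0,1]$, and therefore coefficientwise. In particular $\langle\nabla p(0),v\rangle=\lim q_n'(0)/\rho_n=0$. By (6), $v\in E$, a contradiction. Thus $p\in\mathcal H$ by Theorem 2, and the error bound follows from Theorem 1. ∎

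## 4 The Subsets Preserving Good Behavior

In view of Corollary 1, we assume in this section that $3\le\dim X\le\infty$. Given $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$, put $Z=\ker e^*$, $B_Z=B\cap Z$ and
$$S[t]=\{y\in Z: y+te\in S\}.$$
If $x=y+te$ with $y\in Z$, then $|t|\le\|x\|$ and $\|y\|\le2d(x,\mathbb Re)$. If $e\in S^\infty$, the sections $S[t]$ increase with $t$.

DEFINITION 3. A closed convex set $S$ is a *round paraboloid* if there are such $e,e^*$, a constant $\kappa\geq1$ and a function $R$ with $R(t)\to\infty$ and $R(t)/t\to0$ as $t\to+\infty$, such that
$$R(t)B_Z\subset S[t]\subset\kappa R(t)B_Z\qquad\text{for all large }t.\tag{7}$$

REMARK 4. For a round paraboloid, $e\in S^\infty$, and for every $x\in X$ we have $x+te\in\operatorname{int}S$ when $t$ is large. Moreover, if $x^n=y^n+t_ne\in S$ with $y^n\in Z$ and $\|x^n\|\to\infty$, then $t_n\to+\infty$, and so $x^n/\|x^n\|\to e$. Otherwise, along a subsequence, $(y^n)$ would be bounded and $t_n\to-\infty$. Then $-e\in S^\infty$ and all sections would coincide, contradicting (7).

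LEMMA 3. Let $S,S'$ be closed convex sets at finite Hausdorff distance. If $S$ is thin (resp. a round paraboloid), so is $S'$.

PROOF. The thin case is clear. In the other case, take $\sigma$ with $S\subset S'+\sigma B$ and $S'\subset S+\sigma B$. We may take for $R(t)$ the largest radius allowed in the left inclusion of (7). Then $R$ is positive and concave for large $t$, so it is nondecreasing and $R(t\pm\sigma)/R(t)\to1$.

For large $t$ we have $S'[t]\subset(\kappa R(t+\sigma)+2\sigma)B_Z$. If $y\in Z$ and $\|y\|\le R(t-\sigma)-2\sigma$, then
$$y+te+\sigma B\subset S\subset S'+\sigma B,$$
and comparison of support functions gives $y+te\in S'$. So $S'$ satisfies (7) with $R/2$ and $4\kappa$. ∎

The next lemma will be applied to the sections. It needs their unit sphere to be connected, which explains the assumption on $\dim X$.

LEMMA 4. Let $V$ be a Banach space with $\dim V\ge2$, and let $D\ne V$ be a closed convex neighborhood of $0$ in $V$. Let $m=d(0,V\setminus D)$, $\theta>0$ and $\kappa=2\exp(4/\theta)$. Suppose that
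$$\langle\xi,y\rangle\ge\theta\|\xi\|\|y\|\qquad\text{whenever }y\in D,\ \|y\|\le2\kappa m,\ \xi\in N_D(y).$$
Then $\|y\|\le\kappa m$ for all $y\in D$.

PROOF. The gauge $j$ of $D$ is Lipschitz, and its supremum on the unit sphere is $1/m$. Let $\|z\|=1$, $j(z)\ge1/(2\kappa m)$ and $\xi\in\partial j(z)$. Then $\xi\in N_D(z/j(z))$ and $\langle\xi,z\rangle=j(z)$, so the hypothesis gives $\|\xi\|\le j(z)/\theta$.

Fix a unit vector $z_0$ with $j(z_0)\ge1/(2m)$, and let $z_1$ be any unit vector. By Gołąb's theorem, the unit circle of a normed plane has length at most $8$ [18, Chapter 4]. So $z_0$ is joined to $z_1$ by an arc $z(s)$ of such a circle, parametrized by arc length, of length at most $4$.

The function $\varphi=j\circ z$ is Lipschitz. For almost every $s$, $\varphi'(s)=\langle\xi,z'(s)\rangle$ for all $\xi\in\partial j(z(s))$. Hence $(\ln\varphi)'\ge-1/\theta$ almost everywhere on any initial interval where $\varphi\ge1/(2\kappa m)$. On such an interval,
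$$\varphi\ge\frac{\exp(-4/\theta)}{2m}=\frac1{\kappa m}.$$
By continuity, $\varphi$ never falls to $1/(2\kappa m)$. Therefore $j(z_1)\ge1/(\kappa m)$. ∎

We say that $S$ *has grazing normals* if there is a grazing sequence $(x^n,g^n)$ with $x^n\in S$, $g^n\in N_S(x^n)$ and $\|g^n\|=1$.

PROPOSITION 1. A nonempty closed convex set $S\ne X$ has no grazing normals iff it is thin or a round paraboloid.

PROOF. A thin set contains no escaping sequence. Suppose that a round paraboloid has grazing normals, with $x^n=y^n+t_ne$ and $y^n\in Z$. By Remark 4, $u=e$ and we may take $w^n=y^n$. Since $\rho_n\le\|y^n\|\le\kappa R(t_n)$, (7) and (3) give
$$R(t_n)\sup_{z\in B_Z}\langle g^n,z\rangle\le\langle g^n,y^n\rangle=o(R(t_n)).$$
Together with $\langle g^n,e\rangle\to0$, this forces $g^n\to0$, which is absurd.

Conversely, suppose that $S$ has no grazing normals, and let $a\in S$. The convex set $S-a+B$ is closed by reflexivity, and differs from $X$ because $S$ lies in a half-space. A normal to it at $x-a+b$, with $x\in S$ and $b\in B$, is a normal to $S$ at $x$. By Remark 2(3) it has no grazing normals either. By Lemma 3, we may therefore assume $B\subset S$. Then every unit normal $g\in N_S(x)$ satisfies
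$$\langle g,x-tu\rangle\ge1\qquad\forall u\in S^\infty,\ t\ge0.\tag{8}$$

*Case $S^\infty=\{0\}$.* There is $\theta>0$ such that $\langle g,x\rangle\ge\theta\|x\|$ for all $x\in S$ and all unit $g\in N_S(x)$. Otherwise (8) gives unit normals with $1\le\langle g^n,x^n\rangle<\|x^n\|/n$. Then $\|x^n\|\to\infty$, and a subsequence is grazing with direction $0$. By Lemma 4, $S$ is bounded, hence thin.

*Case $S^\infty\ne\{0\}$.* Since $S^\infty\neq X$ and the unit sphere is connected, the boundary of $S^\infty$ contains a unit vector $e$. Choose $e^*$ accordingly, and for $t\ge0$ put
$$m(t)=\sup\{r: rB_Z\subset S[t]\}\geq1.$$
This function is nondecreasing, and $m(t)/t\to0$. Otherwise $t_n(e+\eta B_Z)\subset S$ for some $\eta>0$ and $t_n\to\infty$. Then $e+\eta B_Z\subset S^\infty$, and $e$ would be interior to $S^\infty$.

We claim that for some $\theta>0$,
$$\langle g,y\rangle\ge\theta\|g\|\|y\|\qquad\text{whenever } y\in S[t],\ \|y\|\le\theta t,\ g\in N_S(y+te).\tag{9}$$
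If not, by (8) there are unit normals $g^n$ at points $x^n=y^n+t_ne$, $y^n\in Z$, with
$$\|y^n\|\le t_n/n,\qquad1\le\langle g^n,y^n\rangle<\|y^n\|/n .$$
Then $x^n/\|x^n\|\to e$ and $2\rho_n\ge\|y^n\|\to\infty$. From $\langle g^n,x^n\rangle\ge0$ and $e\in S^\infty$ we get $-1/n\le\langle g^n,e\rangle\le0$. So (3) holds and the sequence is grazing. This contradiction proves (9).

For $t\ge0$, the hyperplane $te+Z$ meets $\operatorname{int}S$. By the sum rule, every normal $\xi\in Z^*$ to $S[t]$ at $y$ is the restriction of some $g\in N_S(y+te)$, and $\|\xi\|\le\|g\|$. Put $\kappa=2\exp(4/\theta)$. For large $t$ we have $2\kappa m(t)\le\theta t$, so (9) and Lemma 4 give
$$m(t)B_Z\subset S[t]\subset\kappa m(t)B_Z .$$
If $m$ is unbounded, $S$ is a round paraboloid. If $m$ is bounded, then all the sections are uniformly bounded, since they increase with $t$, and $S$ is thin. ∎

We can now state the classification.

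THEOREM 4. Let $\dim X\ge3$ and let $S$ be nonempty, closed and convex. The following are equivalent.

1. Every $f\in\mathcal F$ whose domain meets $S$ belongs to $\mathcal F_S$.
2. $d_S\in\mathcal H$.
3. $S=X$, or $S$ is thin, or $S$ is a round paraboloid.

If $\operatorname{int}S\ne\emptyset$, they are also equivalent to:

4. For every closed convex $D$ meeting $\operatorname{int}S$, there is $\gamma>0$ such that $d_{S\cap D}\le\gamma(d_S+d_D)$ on $X$.

PROOF. All the assertions hold for $S=X$, so let $S\ne X$. By Proposition 1, assertion 3 means that $S$ has no grazing normals.

*3 implies 1.* Suppose that $f\in\mathcal F\setminus\mathcal F_S$ has a domain meeting $S$. By Lemma 1, some $S_\lambda(f)$ contains an escaping sequence. So $S$ is a round paraboloid and, by Remark 4, $e\in S_\lambda(f)^\infty$. By the same remark, $S_\lambda(f)$ meets $\operatorname{int}S$, so $(Q)$ holds. Apply the second part of Lemma 1. Since $\|g^n\|\ge r_\lambda(f)>0$, we have $\liminf\|\nu^n\|>0$. Normalizing the $\nu^n$ gives grazing normals, a contradiction.

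*3 implies 2.* Otherwise Theorem 2 gives a grazing sequence with $d_S(x^n)=\lambda>0$ and $g^n\in\partial d_S(x^n)$. Replace each $x^n$ by a nearest point of $S$. By Remarks 1(3) and 2(3), we obtain grazing normals.

*3 implies 4.* Translate so that $0\in D$ and $\delta B\subset S$, with $\delta>0$. We claim that for some $\gamma$,
$$\|g\|\le\gamma\|g+\nu\|\qquad\forall x\in S\cap D,\ g\in N_S(x),\ \nu\in N_D(x).\tag{10}$$
Otherwise there are such $x^n,g^n,\nu^n$ with $\|g^n\|=1$ and $c^n=g^n+\nu^n\to0$. As $\delta\le\langle c^n,x^n\rangle$, we have $\|x^n\|\to\infty$, and we may assume $x^n/\|x^n\|\rightharpoonup u\in S^\infty\cap D^\infty$. With $w^n$ as in (2),
$$\delta\le\langle g^n,w^n\rangle\le\langle c^n,w^n\rangle\le2\|c^n\|\rho_n,\qquad\langle c^n,u\rangle\le\langle g^n,u\rangle\le0 .$$
So $(x^n,g^n)$ is grazing, a contradiction.

The passage from (10) to assertion 4 is standard (cf. [6, 13]). Let $z\notin S\cap D$, and let $x$ be a nearest point of $S\cap D$. There is a unit $c\in N_{S\cap D}(x)$ with $\langle c,z-x\rangle=\|z-x\|$. By the sum rule, $c=g+\nu$ with $g\in N_S(x)$ and $\nu\in N_D(x)$. Hence
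$$d_{S\cap D}(z)\le\|g\|d_S(z)+\|\nu\|d_D(z)\le(1+\gamma)(d_S(z)+d_D(z)).$$

For the converses, suppose that $S$ has grazing normals $(x^n,g^n)$.

*Assertions 2 and 4 fail.* Choose unit vectors $b^n$ with $\langle g^n,b^n\rangle=1$. The sequence $(x^n+b^n,g^n)$ is grazing, $d_S(x^n+b^n)=1$ and $g^n\in\partial d_S(x^n+b^n)$. By Theorem 2, $d_S\notin\mathcal F_D$ for some closed convex $D$, which can be chosen to meet $\operatorname{int}S$ if that set is nonempty. So 2 fails.

Suppose that the estimate in 4 held for this $D$. For $x\in D\setminus S$ and $c\in\partial(d_S)_{|D}(x)$, we would have
$$d_S(x)\le\|c\|\,d_{S\cap D}(x)\le\gamma\|c\|\,d_S(x).$$
Then $\|c\|\ge1/\gamma$, and so $d_S\in\mathcal F_D$, a contradiction.

*Assertion 1 fails.* Apply Lemma 2 to $(x^n,g^n)$. Since $\|\nu^n\|\to1$, we may normalize the $\nu^n$ and keep (4). Fix $a\in S$, drop finitely many terms so that $\beta_n\ge\|a\|+4$, and put
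$$D=\{x\in X:\langle\nu^n,x\rangle\le\beta_n-1\ \ \forall n\}.$$
Then $a\in D$. Choose unit vectors $b^n$ with $\langle\nu^n,b^n\rangle=1$, and let $p^n=x^n-b^n$. We have $\langle\nu^n,p^n\rangle=\beta_n-1$ and, for $k\ne n$,
$$\langle\nu^k,p^n\rangle\le\beta_k/2+1\le\beta_k-1 .$$
Thus $p^n\in D$ and $\nu^n\in N_D(p^n)$. By Remark 1(3), $d_D(x^n)=1$ and $\nu^n\in\partial d_D(x^n)$. So $\nu^n+g^n\in\partial(d_D)_{|S}(x^n)$ tends to $0$, while $\inf_Sd_D=0$. Hence $d_D\in\mathcal F\setminus\mathcal F_S$. ∎

For Lipschitz functionals, the class $\mathcal H$ is described by the same geometry.

COROLLARY 2. Let $\dim X\ge3$, let $f:X\to\mathbb R$ be convex, Lipschitz and nonconstant, and let $\lambda>\inf_Xf$. Then $f\in\mathcal H$ iff $f\in\mathcal F$ and $X_\lambda(f)$ is thin or a round paraboloid.

PROOF. Both sides imply $f\in\mathcal F$, so assume this. For $\mu>\inf_Xf$, we have $X_\mu(f)\ne X$, because a nonconstant convex function on $X$ is unbounded above. The unit normals to $X_\mu(f)$ are the $g/\|g\|$ with $g\in\partial f(x)$ and $f(x)=\mu$. Here $\|g\|$ lies between $r_\mu(f)>0$ and the Lipschitz constant. By Theorem 2, $f\in\mathcal H$ iff none of these sets has grazing normals. Since all the $l_\mu(f)$ are positive, any two of these sets are at finite Hausdorff distance. Proposition 1 and Lemma 3 complete the proof. ∎

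In particular, a nonzero continuous linear functional lies in $\mathcal F\setminus\mathcal H$ as soon as $\dim X\ge3$, so Corollary 1 is sharp.

EXAMPLE 1. In Euclidean $\mathbb R^3$, consider
$$S=\{x: x_3\ge x_1^2+x_2^2\},\qquad S'=\{x: x_3\ge x_1^2+x_2^4\}.$$
They have the same recession cone, and for both the unit normals accumulate at infinity on the whole horizontal unit circle. The set $S$ is a round paraboloid. The set $S'$ is neither thin nor a round paraboloid, since its horizontal sections have half-axes $t^{1/2}$ and $t^{1/4}$. So every $f\in\mathcal F$ whose domain meets $S$ behaves well on $S$, whereas some distance function behaves badly on $S'$.

Moreover, the polynomial $x_1^2+x_2^4-x_3$ belongs to $\mathcal H$ by Theorem 3 and has $S'$ as a sublevel set. The Lipschitz assumption in Corollary 2 therefore cannot be dropped.

## 5 Interior Penalty Method

By a *Slater system* we mean a Banach space $Y$, a closed convex cone $Y_+\ne Y$, and a continuous $Y_+$-convex map $G:X\to Y$ taking some value in $-\operatorname{int}Y_+$. Its feasible set is $S=G^{-1}(-Y_+)$. Let $\Delta(y)=d(y,-Y_+)-d(y,Y\setminus-Y_+)$ be the oriented distance [15]. The method of [8] uses the functions
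$$f_n=f-\tau_n\ln(-\Delta\circ G),\qquad\tau_n\searrow0^+,$$
with the value $+\infty$ where $\Delta\circ G\ge0$. We say that it *converges* if
$$d(0,\partial f_n(x^n))\to0\ \Longrightarrow\ f(x^n)\to\inf_Sf .$$
For continuous convex $f$ and a Slater system, [8, Theorem 4] states that the method converges whenever $f\in\mathcal F_S$. Lemma 2 provides a converse.

THEOREM 5. Let $f:X\to\mathbb R$ be convex and continuous, and fix $\tau_n\searrow0^+$. The method converges for every Slater system iff $f\in\mathcal H$. If $f\notin\mathcal H$, it fails for a Slater system of countably many affine inequalities.

PROOF. Sufficiency is the result just quoted. Let $f\notin\mathcal H$. Theorem 2 gives a grazing sequence with $f(x^n)=\lambda>\inf_X f$ and $g^n\in\partial f(x^n)$. Translate so that $f(0)<\lambda$, apply Lemma 2, and renumber the subsequence from $1$ so that $\beta_n>2\tau_1$ for all $n$.

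Let $Y=\ell^\infty$ with its usual cone, so that $\Delta(y)=\sup_ky_k$. Define $G=(G_k)$ by
$$G_k(x)=\frac{\langle\nu^k,x\rangle-\beta_k-\tau_k}{\beta_k}.$$
By (4), $G$ is a continuous affine map into $\ell^\infty$. It defines a Slater system, since $G_k(0)\le-1$ for all $k$. Moreover,
$$G_k(x^n)\le-\frac12<-\frac{\tau_n}{\beta_n}=G_n(x^n)<0\qquad(k\ne n).$$
Hence $f_n\ge f-\tau_n\ln(-G_n)$, with equality at $x^n$. The derivative of the convex function $-\tau_n\ln(-G_n)$ at $x^n$ is $\nu^n$. So $g^n+\nu^n\in\partial f_n(x^n)$ and $d(0,\partial f_n(x^n))\to0$. But $f(x^n)=\lambda>f(0)\ge\inf_Sf$. ∎
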